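# THE PRICE OF SPARSE ATTENTION FOR MEMORIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Kim and Mozafari showed that a Transformer with any connected sparsity pattern can memorize all permutations of $N$ sequences of length $n$. Their construction spends $sn$ attention layers, where $s$ is the diameter of the pattern. We ask what overhead a given pattern really requires, and find two answers. With exact attention weights, the overhead of every symmetric pattern is its diameter: $\tilde O(d+s+\sqrt N)$ parameters classify $N$ sequences of $d$-dimensional tokens without positional encodings, and $\Omega(s+\sqrt N)$ are necessary. If memorization must survive constant relative errors in the attention weights, the overhead is $s+b$, where $b$ is the telephone broadcast time of the reversed pattern. For $N\ge n$ and with positional encodings allowed, this determines the number of attention parameters of every strongly connected pattern within a factor $O(\log^2 n)$. The lower bound permits arbitrary real weights and arbitrary feedforward layers. In particular, some patterns of diameter two need about $\sqrt N$ parameters in the first setting and about $N$ in the second.

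## 1 Introduction

Kim et al. (2023) proved that Transformers memorize $N$ sequence-to-sequence examples with $\tilde O(d+n+\sqrt{nN})$ parameters. The term $n$ pays for identifying the input, which their network does by repeatedly extracting the largest remaining token. A maximum can be passed along any connected graph. Their Theorem C.1 therefore covers sparse attention as well, with $sn$ in place of $n$.

Kajitsuka & Sato (2025) removed the term $n$ for dense attention by replacing all the maxima with one average. Their argument does not carry over to sparse patterns. Repeated averaging over neighbors weights positions unequally, so its result depends on the order of the tokens. It also converges at the mixing time of the pattern, which can far exceed the diameter.

The two constructions differ in a second way. A softmax at low temperature finds a maximum even if every attention weight is off by a constant factor. An average that must reveal one token among $n$ has no such tolerance. This suggests two questions. How many parameters does a given pattern cost? Does the cost change when attention weights are only approximately right?

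We prove the following.

- With exact attention, the overhead $sn$ drops to $\tilde O(s)$ on every symmetric pattern, which is optimal. One network serves all such patterns and needs no positional encoding.
- With inexact attention, the overhead is $\tilde\Theta(s+b)$ on every strongly connected pattern. Here $b$ is the time needed to collect all tokens when each position reads one neighbor per round.
- The term $b$ is caused by permutation equivariance. It disappears when each sequence has to be memorized in one order only.

### 1.1 Related works

**Memorization capacity.** Park et al. (2021) and Vardi et al. (2022) showed that separated points can be memorized with sublinearly many parameters, the latter with $\tilde O(\sqrt N)$. We use their projection and bit-extraction techniques. For dense Transformers, Kajitsuka & Sato (2025) obtain $\tilde O(d+\sqrt N)$ parameters for one label per sequence and $\tilde O(d+\sqrt{nN})$ for one label per token. Yang et al. (2026) give nearly matching bounds on the VC dimension under hard attention. For memorizing all permutations on a prescribed sparse pattern, the best bound we know is that of Kim et al. (2023).

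**Sparse attention.** Yun et al. (2020) and Zaheer et al. (2020) prove universal approximation under connectivity conditions. Communication arguments give lower bounds for graph networks and attention layers (Loukas, 2020; Sanford et al., 2023), but they count bits and so need bounded precision. In our lower bound, states are arbitrary real vectors, and a single head can carry arbitrarily many bits along an edge.

**Distributed computation.** A sparse Transformer without positional encodings is an anonymous network (Angluin, 1980; Hendrickx et al., 2011). Our exact construction conserves mass in the manner of push-sum (Kempe et al., 2003), although our positions do not know their degrees. Our graph lemma adapts the fork-packing argument of Elkin & Kortsarz (2005) for telephone broadcast. Our lower bound also uses a reweighting lemma of Cohen et al. (2015).

## 2 Preliminaries

### 2.1 Notation

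There are $N\ge2$ sequences of length $n\ge2$, tokens lie in $\mathbb R^d$, and labels lie in $[C]=\{1,\dots,C\}$. We write $\log$ for the binary logarithm and $\sigma_R$ for the ReLU. The notation $\tilde O$ hides factors polylogarithmic in $n,N,d,C$ and the separation ratio $r/\delta$ defined below.

### 2.2 Sparse Transformer architecture

A *pattern* assigns to each position $k\in[n]$ the set $\mathcal A_k\subseteq[n]$ that it attends to. All layers use the same pattern. We identify it with the directed graph $G$ having an edge $u\to k$ whenever $u\in\mathcal A_k$. We always assume that $G$ is strongly connected and write $s$ for its diameter. The pattern is *symmetric* if the reverse of every edge is an edge.

As in Kim et al. (2023), a Transformer $\mathcal N:\mathbb R^{d\times n}\to\mathbb R^{1\times n}$ has tokenwise linear input and output maps, with a sequence of blocks between them. Each block applies residual multi-head attention and then a residual tokenwise ReLU network with one hidden layer. A head adds to the state $\boldsymbol z_k$ the vector

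$$
\boldsymbol W^{(O)}\,
\frac{\sum_{u\in\mathcal A_k}\lambda_{ku}\,e^{\langle \boldsymbol W^{(K)}\boldsymbol z_u,\boldsymbol W^{(Q)}\boldsymbol z_k\rangle}\,\boldsymbol W^{(V)}\boldsymbol z_u}
{\sum_{u\in\mathcal A_k}\lambda_{ku}\,e^{\langle \boldsymbol W^{(K)}\boldsymbol z_u,\boldsymbol W^{(Q)}\boldsymbol z_k\rangle}}. \tag{1}
$$

Ordinary softmax attention has $\lambda_{ku}=1$, which we assume unless stated otherwise. The *parameters* are the nonzero weights and biases. The *attention parameters* are those in the four matrices of (1), over all heads.

## 3 Memorization capacity of sparse Transformers

### 3.1 Problem setting

The inputs $\boldsymbol X^{(1)},\dots,\boldsymbol X^{(N)}\in\mathbb R^{d\times n}$ are tokenwise $(r,\delta)$-separated, with $r\ge1\ge\delta>0$. That is, tokens have norm at most $r$ and distinct tokens are at distance at least $\delta$. The *context* of a sequence is its set of tokens. The labels are $\boldsymbol Y^{(i)}\in[C]^{1\times n}$. We put $M=nN$ in general, and $M=N$ for *classification*, where each $\boldsymbol Y^{(i)}$ is constant.

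**Definition 3.1.** A Transformer $\mathcal N$ with positional encoding $\boldsymbol E\in\mathbb R^{d\times n}$ memorizes the data *in every order* if

$$\mathcal N(\boldsymbol X^{(i)}\boldsymbol P+\boldsymbol E)=\boldsymbol Y^{(i)}\boldsymbol P$$

for all $i$ and all permutation matrices $\boldsymbol P$. It memorizes the data *in the given order* if this holds for $\boldsymbol P=\boldsymbol I$.

For memorization in every order we make the assumptions of Kim et al. (2023): contexts are pairwise distinct, and equal tokens within a sequence have equal labels. For the given order we assume only that the sequences are distinct.

**Definition 3.2.** Let $0<\epsilon\le1/2$. Memorization is *$\epsilon$-stable* if it holds for all factors $\lambda_{ku}\in[1-\epsilon,1+\epsilon]$ in (1), chosen separately for each input, head and edge.

**Definition 3.3.** Suppose that each position initially knows only its own token. In each round, each position $k$ may read one position of $\mathcal A_k$ and learn everything it knew before that round. The *gathering time* $b$ is the least number of rounds after which some position can know all $n$ tokens.

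Reversing time shows that $b$ is the telephone broadcast time of the reversed graph from its best source. Always $\log n\le b\le n-1$.

### 3.2 Main results

**Theorem 3.1 (Exact attention).** *Let $s\le n$.*

1. *For every dataset there is a Transformer with $\tilde O(d+s+\sqrt M)$ parameters that, with $\boldsymbol E=0$, memorizes it in every order on every symmetric pattern of diameter at most $s$.*
2. *On every pattern of diameter $s$, some binary classification dataset of size $N$ requires $\Omega(s+\sqrt N)$ parameters when $\boldsymbol E=0$.*

**Theorem 3.2 (Stable attention).** *Fix any strongly connected pattern, with diameter $s$ and gathering time $b$.*

1. *Every dataset is memorized $\frac12$-stably in every order by a Transformer with $\tilde O(d+s+b+\sqrt M)$ parameters, of which $O(s+b)$ are attention parameters. Its positional encoding depends only on the pattern and the vocabulary.*
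2. *There is a tokenwise $(n,1)$-separated binary classification dataset of at most $n$ sequences whose $\epsilon$-stable memorization in every order requires*
$$\Omega\!\left(\frac{\epsilon^2(s+b)}{\log^2 n}\right)$$
*attention parameters. This holds for all real weights and positional encodings, even if the feedforward subblocks are replaced by arbitrary tokenwise functions.*

**Theorem 3.3 (One order).** *On any strongly connected pattern, every dataset is memorized $\frac12$-stably in the given order, using a positional encoding and $\tilde O(d+s+\sqrt M)$ parameters. Of these, $O(s\log N)$ are attention parameters.*

The proofs are in Appendices A, B and C, respectively.

**Remark 3.4. *Comparison with earlier bounds.*** Theorem 3.1 matches the dense bounds of Kajitsuka & Sato (2025), apart from the unavoidable term $s$ and logarithmic factors. For a sliding window of constant size, the overhead of Kim et al. (2023) falls from order $n^2$ to $\tilde O(n)$. With one global token added, it falls from order $n$ to a polylogarithm.

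**Remark 3.5. *Parameter contribution.*** Kim et al. (2023) observe that their network needs few attention parameters. For stable memorization with $N\ge n$, Theorem 3.2 says how few are possible on each pattern. No amount of feedforward capacity can replace them.

**Remark 3.6. *Bit complexity.*** Our weights have bit complexity polynomial in $n$, $N$ and $\log(Cdr/\delta)$. This exceeds the $\tilde O(\sqrt M)$ bits of the earlier constructions. Our optimality claims concern parameter counts, and the lower bounds place no limit on bit complexity.

### 3.3 Proof sketch

A token that is present can announce itself through a maximum. The difficulty is to notice that a token is absent. The network of Theorem 3.1 does so in four stages.

- **Stage 1. Draining.** Positions pass mass along shortest paths to a set of roots. The softmax normalization lets them conserve degree-weighted mass without knowing any degree.
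- **Stage 2. Root selection.** Symmetry may prevent the choice of a single root. However, whenever the roots disagree, we can halve their total degree. After $O(\log n)$ repetitions they agree.
- **Stage 3. Finding a gap.** Given tokens numbered below $N$, we pack their masses into $O(\sqrt N)$ real numbers and pipeline these to the roots and back. Each position decodes one number and checks whether the successor of its own token is present.
- **Stage 4. Tree search.** At most $\log N$ such tests identify the context.

For the lower bound of Theorem 3.2, a large gathering time yields a few *hub* positions whose removal leaves many positions far apart. We put each token at random in one of two such positions. We show that a head at a hub depends strongly on few of these choices, and that small changes of its attention weights cancel the effect of all the others. If there are few attention parameters, some token can then be deleted without changing any hub state.

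## 4 Memorization capacity of standard patterns

Theorem 3.2 reduces the comparison of patterns to a graph computation. A *global* position attends to, and is attended by, all positions. Windows with global positions are used in Longformer (Beltagy et al., 2020), and expanders in Exphormer (Shirzad et al., 2023).

**Proposition 4.1.** *For $1\le w\le n$ and $1\le g\le n/2$, the following hold.*

| Pattern | Diameter $s$ | Gathering time $b$ |
|---|---|---|
| Dense | $1$ | $\Theta(\log n)$ |
| Sliding window of radius $w$ | $\Theta(n/w)$ | $\Theta(n/w+\log n)$ |
| Window of radius $w$, with $g$ global positions | $\le2$ | $\Theta(\sqrt{n/(wg)}+\log n)$ |
| Disjoint blocks of size $w$, with $g$ global positions | $\le2$ | $\Theta(n/(wg)+\log n)$ |
| Contains a spanning bounded-degree expander | $O(\log n)$ | $\Theta(\log n)$ |

Thus one global position makes the exact overhead negligible, while the stable overhead can remain polynomial. Expander edges make both polylogarithmic. The stable overhead can even dominate the whole network.

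**Corollary 4.2.** *Take a window of radius one with one global position, and let $N\le\sqrt n/2$. For constant $\epsilon$, some binary classification dataset of size $N$ requires $\Omega(N/\log n)$ parameters for $\epsilon$-stable memorization in every order.*

The same dataset needs only $\tilde O(\sqrt N)$ parameters if we give up any one of stability, sparsity or the requirement of every order. This follows from Theorems 3.1, 3.2 and 3.3, respectively.

## 5 Conclusions

The memorization cost of a sparsity pattern is governed by its diameter when attention is exact, and also by its gathering time when attention is inexact. We have not extended Theorem 3.1 to asymmetric patterns, removed the positional encoding from Theorem 3.2, or treated the layer-dependent patterns that Kim et al. (2023) also allow. Our perturbations are worst-case, and the cost of random perturbations remains open.

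## A Proof of Theorem 3.1

We describe networks as straight-line *programs* that all positions execute together. A register $x$ has a value $x_k$ at each position. There are three *local* instructions:

- an affine combination of two registers, with constant dyadic coefficients;
- the test $\mathbb 1[x_k>0]$, whose result we call a *bit*;
- the product of a bit and a register.

There are four *nonlocal* instructions:

- **Max** returns $\max_{u\in\mathcal A_k}x_u$.
- **Mean** returns the average of $x_u$ over $u\in\mathcal A_k$.
- **Quotient** returns $x_k/f_k$, where $f_k$ is the average of a given bit over $\mathcal A_k$. It returns $x_k$ if $f_k=0$.
- **Select** takes distinct integer keys $\kappa_u$, their squares, and integer queries $\alpha_k$, all computed locally. It returns $x_u$ for the $u\in\mathcal A_k$ whose key is nearest to $\alpha_k+1/4$.

By Lemma D.1, each instruction costs $O(1)$ parameters. By Lemma D.2, programs may start from integer token ids. By Lemma D.3, a table with $M$ entries costs $\tilde O(\sqrt M)$ instructions.

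Local instructions implement Boolean gates, conditional assignments and the extraction of a leading binary digit, each at constant cost. Given a $\mu$-bit integer register $a$, they can therefore multiply a register by $a$, or raise a constant to the power $a$, at cost $O(\mu)$. Repeating Max $s$ times, keeping the largest value seen, gives every position the global maximum. We call this *flooding* and also use it for minima.

### A.1 Stage 1: Draining

The pattern is now symmetric. Put $\deg k=|\mathcal A_k|$ and $\operatorname{vol}\mathcal R=\sum_{k\in\mathcal R}\deg k\le n^2$.

Let $\mathcal R$ be a nonempty set of *roots*, marked by a bit. The *level* $\ell(k)\le s$ is the distance from $\mathcal R$ to $k$. The *parents* of $u$ are its neighbors of level $\ell(u)-1$, and $u$ is their *child*. Every $u\notin\mathcal R$ has $p(u)\ge1$ parents. Define a linear map $\Phi_{\mathcal R}$, recursively from the highest level, by

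$$
(\Phi_{\mathcal R}x)_k=x_k+\frac1{\deg k}\sum_{u\text{ child of }k}\frac{\deg u}{p(u)}\,(\Phi_{\mathcal R}x)_u. \tag{2}
$$

**Lemma A.1.** *After $O(s)$ instructions of preparation, one application of (2) at all positions costs $O(1)$ instructions. Hence $\Phi_{\mathcal R}x$ costs $O(s)$. Moreover,*

$$
\sum_{k\in\mathcal R}\deg k\,(\Phi_{\mathcal R}x)_k=\sum_{k\in[n]}\deg k\;x_k. \tag{3}
$$

*Proof.* Flooding the root bit gives each position its level, and bits for its level modulo three. Adjacent levels differ by at most one, so the residues distinguish parents, children and other neighbors.

Quotient by the bit of the parents' residue multiplies the value at $u$ by $\deg u/p(u)$. Multiplying these values by the bit of the children's residue and applying Mean gives the second term of (2). We run both operations for all three residues, and each position keeps the result it needs. Starting from zero, $s+1$ applications give $\Phi_{\mathcal R}x$.

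For (3), multiply (2) by $\deg k$ and sum over all $k$. By symmetry, each $u\notin\mathcal R$ occurs in exactly $p(u)$ of the inner sums. The terms $\deg u\,(\Phi_{\mathcal R}x)_u$ with $u\notin\mathcal R$ therefore cancel. $\square$

### A.2 Stage 2: Root selection

**Lemma A.2.** *Given a register $x$, a program with $O(s\log n)$ instructions marks a nonempty set $\mathcal R$ on which $\Phi_{\mathcal R}x$ is constant.*

*Proof.* Start with $\mathcal R=[n]$ and repeat the following step. Compute $\Phi_{\mathcal R}x$. By flooding, mark the set $\mathcal R_0$ of roots at which it is largest, and let $\mathcal R_1=\mathcal R\setminus\mathcal R_0$. If $\mathcal R_1$ is empty, keep $\mathcal R$. In that case the program runs the rest of the step with $\mathcal R_0$ in place of $\mathcal R_1$ and discards the result.

Otherwise compute $m_k=(\Phi_{\mathcal R_i}\mathbf 1)_k>0$ for $k\in\mathcal R_i$ and $i=0,1$. Let $m^*$ be the largest of these values. Take the first $i$ for which it is attained in $\mathcal R_i$, and replace $\mathcal R$ by $\mathcal R'=\{k\in\mathcal R_i:m_k=m^*\}$.

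By (3), both parts satisfy $\sum_{k\in\mathcal R_i}\deg k\;m_k=\operatorname{vol}[n]$. The part of smaller volume gives
$$m^*\ge\frac{2\operatorname{vol}[n]}{\operatorname{vol}\mathcal R}.$$
The chosen part gives $m^*\operatorname{vol}\mathcal R'\le\operatorname{vol}[n]$. Hence $\operatorname{vol}\mathcal R'\le\frac12\operatorname{vol}\mathcal R$.

Volumes lie in $[1,n^2]$, so the first case occurs within $\lfloor2\log n\rfloor+1$ steps and then persists. Each step costs $O(s)$. $\square$

### A.3 Stage 3: Finding a gap

**Lemma A.3.** *Suppose that each position holds an integer $a_k\in\{0,\dots,N-1\}$. A program with $\tilde O(s+\sqrt N)$ instructions gives every position the least positive integer that no position holds.*

*Proof.* **Making the roots agree.** Let $\mathbf 1_a$ indicate the positions holding $a$, and let $c_a$ be their volume. Let $\Lambda$ be the least power of two above $n^2(n!)^{s+1}$. By (2) and (3), for any root set and any root $k$, the number $(n!)^{s+1}(\Phi_{\mathcal R}\mathbf 1_a)_k$ is an integer in $[0,\Lambda)$.

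Apply Lemma A.2 to $x_k=\Lambda^{a_k}$. By linearity and the uniqueness of base-$\Lambda$ expansions, each $\Phi_{\mathcal R}\mathbf 1_a$ is constant on the resulting set $\mathcal R$. By (3), its value there is $c_a/\operatorname{vol}\mathcal R$.

**Pipelining.** Let $H$ and $B$ be the least powers of two with $H^2>N$ and $B\ge16n^6$. For each integer $j$, put $x^j_k=B^{-i}$ if $a_k=jH+i$ with $0\le i<H$, and $x^j_k=0$ otherwise. At every root, $\Phi_{\mathcal R}x^j$ equals

$$y_j=\sum_{i=0}^{H-1}\frac{c_{jH+i}}{\operatorname{vol}\mathcal R}\,B^{-i}.$$

At step $t=0,1,\dots$, position $k$ computes $(\Phi_{\mathcal R}x^j)_k$ for $j=t-s+\ell(k)$. Its children handled the same $j$ at step $t-1$, so this is one application of (2). All values at step $-1$ are zero, and the roots obtain $y_j$ at step $j+s$.

A second register carries the results back. Roots write their current value into it. Every other position copies the previous value of its parents, using Max and the residue bits. Position $k$ thus sees $y_j$ at step $j+s+\ell(k)$, and it saves the value for $j=\lfloor(a_k+1)/H\rfloor$. The total cost is $O(s+H)$.

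**Decoding.** The saved number has the form $y=\sum_{i\ge0}(c'_i/D)B^{-i}$, with integers $1\le D\le n^2$ and $c'_i\ge0$ satisfying $\sum_ic'_i\le n^2$. Thus
$$0\le y-c'_0/D\le1/(16n^4).$$

Distinct fractions with denominators at most $n^2$ differ by at least $n^{-4}$. So the leading $O(\log n)$ binary digits of $y$ determine $c'_0/D=p/q$ in lowest terms. The continued fraction algorithm finds $p$ and $q$ in time polynomial in $\log n$, and hence so does a Boolean circuit of size $\tilde O(1)$.

Record whether $p=0$, and replace $y$ by $B(qy-p)$. Since $q$ divides $D$, the new number has the same form, with denominator $D/q$ and digits $c'_1,c'_2,\dots$. After $H$ repetitions, position $k$ knows whether $a_k+1$ is held.

Finally, test by flooding whether $1$ is held. If it is not, return $1$. Otherwise flood the least value $a_k+1$ that is not held. $\square$

### A.4 Stage 4: Tree search

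**Lemma A.4.** *A program with $\tilde O(s+\sqrt N)$ instructions gives every position the index $i$ whenever the input has the context of $\boldsymbol X^{(i)}$.*

*Proof.* Build a decision tree on the $N$ contexts by repeatedly testing a token that belongs to some, but not all, of the remaining contexts. It has $N-1$ internal nodes, and no token is tested twice on a route from the top to a leaf.

Join each internal node to a child with the most leaves. This partitions the tree into *heavy paths* (Sleator & Tarjan, 1983). We name each by the index of the leaf in which it ends. The route of an input changes heavy paths at most $\log N$ times, since each change at least halves the number of remaining leaves.

Suppose all positions know a heavy path whose top node is on the route. Call a node of this path *positive* if the path continues along its "present" branch, and *negative* otherwise. Rank the positive nodes $1,2,\dots$ from the top. Each position looks up the pair (path, own token) to find the node, if any, that tests its token.

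Flooding finds the first negative node whose token is present. For the positive nodes, let $a_k$ be the rank of the positive node testing the token at $k$, or $0$ if there is none. Lemma A.3 and a table on (path, rank) find the first positive node whose token is absent.

The route leaves the path at the earlier of these two nodes, and a third table gives the next path. If neither node exists, we keep the current path. All tables have at most $N$ entries. After $\lfloor\log N\rfloor$ rounds, the name of the current path is $i$. $\square$

### A.5 Proof of Theorem 3.1

For part 1, apply Lemma A.4. Then look up the label from $i$ for classification, or from the pair ($i$, own token) in general. This table has at most $M$ entries. The program depends on the pattern only through $n$ and $s$, and Lemmas D.1–D.3 turn it into the required Transformer.

For part 2, take positions $u,k$ with $\operatorname{dist}(u,k)=s$. Give different labels to the all-zero sequence and the sequence with a single $1$ at $u$. Distinguishing them at $k$ takes $s$ blocks with nonzero attention, whatever the positional encoding. Adding further sequences preserves this bound.

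The bound $\Omega(\sqrt N)$ follows the argument of Kajitsuka & Sato (2025). On $N$ constant scalar sequences, all positions have equal states and attention is linear. A network with $W$ parameters is then evaluated by $O(W)$ arithmetic operations and comparisons. A class with $W$ real parameters evaluated in $t$ such operations has VC dimension $O(Wt)$ (Goldberg & Jerrum, 1995). Up to relabeling, there are $2^{O(W\log W)}$ placements of the nonzero weights. By Sauer's lemma, realizing all $2^N$ labelings forces $N=O(W^2)$. We take the harder of the two datasets. $\square$

## B Proof of Theorem 3.2

### B.1 The upper bound

Fix a schedule that gathers all tokens at a position $k_0$ in $b$ rounds. For $u\ne k_0$, let $t_u$ be the latest round in which a chain of successive reads from $u$ to $k_0$ begins. Let $\pi(u)$ be the first reader in such a chain, and put $t_{k_0}=b+1$. Then $t_u<t_{\pi(u)}$, so $\pi$ defines a tree.

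A position reads once per round, so the keys $\kappa_u=(b+1)\pi(u)+t_u$ are distinct. Put $\kappa_{k_0}=0$. By Lemma D.2, the positional encoding can supply $u$, $\kappa_u$ and $\kappa_u^2$ to position $u$.

Like Kajitsuka & Sato (2025), we identify a sequence by a sum. Give independent uniform weights in $[N^2]$ to the at most $N-1$ tokens tested in the tree of Lemma A.4, and weight zero to all others. Two sequences have equal total weight with probability at most $N^{-2}$. We can therefore fix weights for which all $N$ totals differ.

Each position looks up the weight of its token and starts a running sum. In round $t\in[b]$, position $k$ applies Select with query $(b+1)k+t$ to read a key and a running sum. It adds that sum to its own if the key equals the query. After $b$ rounds, $k_0$ holds the total.

We flood the total, look up $i$, and look up the label. The program has $O(s+b)$ nonlocal instructions, all of type Max or Select. Lemma D.1 gives part 1.

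### B.2 Slow gathering implies a bottleneck

The *$\rho$-ball* of a vertex is the set reachable from it along at most $\rho$ directed edges.

**Lemma B.1.** *Let $\rho\ge s$ be an integer with $(3\rho+1)\log n<b$. There are disjoint nonempty sets $\mathcal H,\mathcal Z\subseteq[n]$ with $|\mathcal Z|>\rho|\mathcal H|$ such that the $\rho$-balls in $G-\mathcal H$ of the vertices of $\mathcal Z$ are pairwise disjoint.*

*Proof.* Suppose there are no such sets. Assume that every token is known to some member of a set $\mathcal S$ with $|\mathcal S|\ge2$. We show how to halve $|\mathcal S|$ in $3\rho+1$ rounds. Starting from $\mathcal S=[n]$, this contradicts the bound on $b$.

A *fork* consists of two directed paths of length at most $\rho$, possibly zero, that start at distinct members of $\mathcal S$ and meet only at their common end. Take a maximal family of vertex-disjoint forks, and let $\mathcal P$ be its vertex set. It is nonempty because $\rho\ge s$.

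For $z\in\mathcal S\setminus\mathcal P$, let $\mathcal B_z$ be the $\rho$-ball of $z$ in $G-\mathcal P$. These balls are disjoint. Otherwise, shortest paths to a common vertex with the least sum of distances would form a further fork.

Let $\Gamma(z)$ be the set of vertices of $\mathcal P$ that receive an edge from $\mathcal B_z$. It is nonempty because $\rho\ge s$. For any $\mathcal Z\subseteq\mathcal S\setminus\mathcal P$ and $z\in\mathcal Z$, the $\rho$-ball of $z$ in $G-\Gamma(\mathcal Z)$ is still $\mathcal B_z$. Our supposition therefore gives $|\mathcal Z|\le\rho|\Gamma(\mathcal Z)|$. By Hall's theorem, we can assign each $z$ to a vertex of $\Gamma(z)$, using each vertex at most $\rho$ times.

In $\rho$ rounds, move the knowledge of each $z$ within $\mathcal B_z$ to an in-neighbor of its assigned vertex. In $\rho$ more rounds, the assigned vertices read it. In a final $\rho+1$ rounds, collect each fork at its end. There are at most $|\mathcal S|/2$ ends. $\square$

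### B.3 Hiding tokens from one head

Put $\eta=\epsilon^2/(2^{14}\ln(2n))$. For each $j$ in a set $\mathcal J$, let four vectors $\boldsymbol f_{j,0},\boldsymbol f_{j,1},\boldsymbol g_{j,0},\boldsymbol g_{j,1}\in\mathbb R^D$ be given. In the application, token $j$ has two sites, and site $a$ contributes $\boldsymbol f_{j,a}$ when occupied and $\boldsymbol g_{j,a}$ when empty. Define

$$
\boldsymbol\psi_j(a)=\boldsymbol f_{j,a}+\boldsymbol g_{j,1-a},\qquad
\boldsymbol\psi_j(\bot)=\boldsymbol g_{j,0}+\boldsymbol g_{j,1},\qquad
\bar{\boldsymbol\psi}_j=\tfrac12\big(\boldsymbol\psi_j(0)+\boldsymbol\psi_j(1)\big).
$$

Given $\tau\in\{0,1\}^{\mathcal J}$, call $\boldsymbol f_{j,\tau_j}$ and $\boldsymbol g_{j,1-\tau_j}$ the *active* vectors of $j$.

**Lemma B.2.** *Let $|\mathcal J|,D\le n$. There is a set $\mathcal F\subseteq\mathcal J$ of size at most $D/\eta$ with the following property. Fix $j^*\in\mathcal J\setminus\mathcal F$ and draw $\tau$ uniformly. With probability at least $1-1/(4n)$, for every $a\in\{0,1,\bot\}$ the vector*

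$$
\boldsymbol\psi_{j^*}(a)-\bar{\boldsymbol\psi}_{j^*}
+\sum_{j\in\mathcal J\setminus(\mathcal F\cup\{j^*\})}\big(\boldsymbol\psi_j(\tau_j)-\bar{\boldsymbol\psi}_j\big) \tag{4}
$$

*is a linear combination of the active vectors of $\mathcal J\setminus\{j^*\}$, with all coefficients in $[-\epsilon,\epsilon]$.*

*Proof.* **Rescaling.** Apply Lemma D.4 to the $4|\mathcal J|$ vectors, and let $\mathcal F$ consist of the indices with a vector that was shrunk. Shrinking leaves (4) unchanged, and it suffices to express (4) using the shrunk vectors. If they all vanish, there is nothing to prove. Otherwise, after a linear change of coordinates on their span, these vectors $\boldsymbol\phi$ satisfy

$$\sum\boldsymbol\phi\boldsymbol\phi^T=\boldsymbol I,\qquad\|\boldsymbol\phi\|^2\le\eta.$$

**Splitting.** Color the indices $j\ne j^*$ independently and uniformly with $0$ and $1$. Let $\boldsymbol S_c$ be the sum of $\boldsymbol\phi\boldsymbol\phi^T$ over the active vectors of color $c$. Each index contributes an independent matrix of norm at most $2\eta$, and
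$$\mathbb E\boldsymbol S_c\succeq\tfrac14(1-4\eta)\boldsymbol I\succeq\tfrac18\boldsymbol I.$$
By Lemma D.5, $\boldsymbol S_c\succeq\boldsymbol I/16$ except with probability $De^{-1/(128\eta)}\le D(2n)^{-8}$.

Write (4) as $\boldsymbol\xi_*+\boldsymbol\xi_0+\boldsymbol\xi_1$, separating the term of $j^*$ and the terms of the two colors. We express the terms of each color using the vectors of the other:

$$\boldsymbol\xi_{1-c}=\sum_{\boldsymbol\phi\text{ active of color }c}\langle \boldsymbol S_c^{-1}\boldsymbol\phi,\boldsymbol\xi_{1-c}\rangle\,\boldsymbol\phi.$$

**Bounding the coefficients.** Condition on the coloring and on the values $\tau_j$ of color $c$, and suppose $\boldsymbol S_c\succeq\boldsymbol I/16$. Then $\boldsymbol y=\boldsymbol S_c^{-1}\boldsymbol\phi$ is fixed and $\|\boldsymbol y\|^2\le256\eta$.

The vector $\boldsymbol\xi_{1-c}$ is a sum of vectors $\boldsymbol\Delta_j=\frac12(\boldsymbol\psi_j(0)-\boldsymbol\psi_j(1))$ with independent uniform signs. Each $\boldsymbol\Delta_j$ is half a signed sum of the four vectors of $j$. Cauchy–Schwarz therefore gives $\sum_j\langle \boldsymbol y,\boldsymbol\Delta_j\rangle^2\le\|\boldsymbol y\|^2$. By Hoeffding's inequality,

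$$\Pr\big[|\langle \boldsymbol y,\boldsymbol\xi_{1-c}\rangle|>\epsilon/2\big]\le2e^{-\epsilon^2/(2048\eta)}=2(2n)^{-8}.$$

For each $a$, the vector $\boldsymbol\xi_*$ is also half a signed sum of four vectors, so $\|\boldsymbol\xi_*\|\le2\sqrt\eta$. Expressing it in the same way with color $0$ adds at most $32\eta\le\epsilon/2$ to each coefficient. The total failure probability is at most $(2D+4|\mathcal J|)(2n)^{-8}\le1/(4n)$. $\square$

### B.4 Hiding a token from the network

For $\nu<n$, define a dataset $\mathcal D_\nu$ of $\nu+1$ scalar sequences. The first contains each of $1,\dots,\nu$ once, is padded with zeros, and has label $1$. For each $j\in[\nu]$, another is obtained from it by replacing $j$ with zero, and has label $2$.

**Lemma B.3.** *Let $\mathcal H\ne\emptyset$. Suppose that $2\nu$ positions $z_{j,a}\notin\mathcal H$, for $j\in[\nu]$ and $a\in\{0,1\}$, have pairwise disjoint $\rho$-balls in $G-\mathcal H$. Then memorizing $\mathcal D_\nu$ $\epsilon$-stably in every order requires at least $\min\{\rho,\ \eta\nu/(4|\mathcal H|)\}$ attention parameters.*

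*Proof.* Suppose the number $A$ of attention parameters is smaller. Discard heads with $\boldsymbol W^{(V)}=0$, and discard zero rows of the other value matrices. At most $A$ value rows remain, and at most $A<\rho$ blocks contain a head.

We consider inputs in which each site $z_{j,a}$ holds $j$ or $0$, and all other positions hold $0$. We perturb attention only at the *hubs* $k\in\mathcal H$. A *query* is a pair consisting of a head and a hub. Its *answer* is the vector consisting of the numerator and the denominator in (1). There are at most $A|\mathcal H|\le n$ queries. Their dimensions are at most $A+1\le n$ and sum to at most $2A|\mathcal H|$.

**The form of an answer.** Order the queries by block, and suppose that answers have been prescribed for all earlier blocks. These answers determine the states of the hubs. The state of any other position depends, in addition, only on the sites that reach it within $\rho$ steps in $G-\mathcal H$. There is at most one such site.

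Hence the ball of $z_{j,a}$ contributes to the next answer one of two fixed vectors. Call it $\boldsymbol f_{j,a}$ if the site holds $j$, and $\boldsymbol g_{j,a}$ otherwise. The positions outside all balls contribute a fixed vector $\boldsymbol c$. Choosing $\lambda_{ku}$ constant on a ball multiplies its contribution by any desired factor in $[1-\epsilon,1+\epsilon]$.

**Prescribing the answers.** Draw $\tau\in\{0,1\}^\nu$ uniformly, and reveal it gradually. Let $\mathcal J$ be the set of unrevealed indices, initially $[\nu]$. At each query, apply Lemma B.2 to the vectors indexed by $\mathcal J$, reveal $\tau_j$ for $j\in\mathcal F$, and prescribe the answer

$$
\boldsymbol c+\sum_{j\text{ revealed}}\boldsymbol\psi_j(\tau_j)+\sum_{j\text{ unrevealed}}\bar{\boldsymbol\psi}_j. \tag{5}
$$

This is an average of unperturbed answers, so its denominator is positive. The prescription uses only revealed values. Conditional on the history, the unrevealed values therefore remain independent and uniform. In total, at most $2A|\mathcal H|/\eta<\nu/2$ indices are revealed.

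Draw $j^*\in[\nu]$ uniformly and independently of $\tau$. It is revealed with probability less than $1/2$. At each query, the probability that it stays unrevealed while the conclusion of Lemma B.2 fails is at most $1/(4n)$. We can therefore fix $\tau$ and $j^*$ such that $j^*$ is never revealed and the conclusion holds at every query.

**Realizing the answers.** Let the first input have each token $j$ at $z_{j,\tau_j}$ and zeros elsewhere. Let the second be the same with $j^*$ replaced by zero. They are permutations of members of $\mathcal D_\nu$ with different labels.

For either input, assume inductively that all earlier answers equal (5). The next unperturbed answer exceeds (5) by the vector (4), with $a=\tau_{j^*}$ or $a=\bot$, respectively. By Lemma B.2, this excess is a combination of contributions of balls, with coefficients in $[-\epsilon,\epsilon]$. On each ball, set $\lambda_{ku}$ to one minus its coefficient. The answer becomes exactly (5).

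Under these admissible perturbations, the two inputs produce identical hub states throughout the network. Their outputs at a hub agree, which contradicts stability. $\square$

### B.5 The lower bound

If $b\le(3s+1)\log n$, the two sequences in Section A.5 already require $s\ge(s+b)/(5\log n)$ attention parameters.

Otherwise, let $\rho\ge s$ be the largest integer with $(3\rho+1)\log n<b$. Then $s+b\le8\rho\log n$. Take $\mathcal H,\mathcal Z$ from Lemma B.1 and put $\nu=\lfloor|\mathcal Z|/2\rfloor\ge\rho|\mathcal H|/2$. By Lemma B.3, the dataset $\mathcal D_\nu$ requires at least

$$\frac{\eta\rho}{8}=\Omega\!\left(\frac{\epsilon^2(s+b)}{\log^2n}\right)$$

attention parameters. Neither argument uses the form of the feedforward subblocks or of the positional encoding. $\square$

## C Other results

### C.1 Proof of Theorem 3.3

Let the positional encoding supply each position with its index. Build a decision tree whose nodes choose a position where the remaining sequences disagree, and branch on the token there. No position is tested twice along a route. Form heavy paths as in Lemma A.4.

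Given the current path, each position looks up the depth at which the path tests it, if any, and the token that continues the path. Positions holding a different token report the pair (depth, own token), encoded as one integer. Flooding finds the report of least depth, and a table gives the next path. If there is no report, we keep the current path.

These tables have $O(N)$ entries, and $\lfloor\log N\rfloor$ rounds identify $i$. A table with at most $M$ entries then gives the label. The only nonlocal instructions are $O(s\log N)$ uses of Max, so Lemma D.1 gives stability. $\square$

### C.2 Proofs for Section 4

*Proof of Proposition 4.1.* The diameters are immediate. Knowledge at most doubles per round, so $b\ge\log n$, and $b\ge s/2$ for symmetric patterns. A clique of size $w$ gathers in $\lceil\log w\rceil$ rounds. An interval of $tw$ window positions gathers in $O(t+\log w)$ rounds, by first collecting each of $t$ consecutive cliques. A breadth-first tree of an expander has bounded degree and depth $O(\log n)$. This proves the first, second and last rows.

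For the third row, gather intervals of length $tw$, let each global position read $O(1+n/(twg))$ of them, and gather the global positions. Taking $t=\lceil\sqrt{n/(wg)}\rceil$ gives the upper bound.

Conversely, the global positions make at most $gb$ reads. A nonglobal token either reaches the final position through window edges alone, or first reaches a global position through one of these reads. Each of these $gb+1$ possibilities accounts for at most $2wb+1$ tokens. Hence $n-g\le(gb+1)(2wb+1)$.

For the fourth row, use the blocks as intervals. The same count gives $n-g\le(gb+1)w$. $\square$

*Proof of Corollary 4.2.* Let $\mathcal H$ consist of the global position, and put $\rho=\nu=N-1$. The remaining path has $n-1\ge2\nu(2\nu+1)$ vertices, so it contains $2\nu$ disjoint $\rho$-balls. Apply Lemma B.3. $\square$

## D Technical lemmas

**Lemma D.1.** *Consider a program with $W$ instructions, whose inputs are $K$-bit integers, whose constants have $K$ bits, and whose output is an affine combination of bits. It is computed exactly by Transformer blocks with $O(W)$ parameters, $O(1)$ attention parameters per nonlocal instruction, and bit complexity polynomial in $W,K,n$. The weights do not depend on the pattern. If Mean and Quotient are not used, the output is correct for all $\lambda_{ku}\in[\frac12,\frac32]$.*

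An output in $[C]$ takes the required form after we extract its binary digits.

*Proof.* By induction, all register values have a common denominator at most $2^{K'}$ and magnitude at most $2^{K'}$, where $K'=O(W(K+n\log n))$. Give each register a coordinate, and keep one coordinate equal to $1$. We maintain an error of at most $2^{-K'-2}$ in every coordinate.

Affine maps use $x=\sigma_R(x)-\sigma_R(-x)$. A test uses a two-ReLU ramp that equals $0$ below $2^{-K'-2}$ and $1$ above $2^{-K'-1}$, so all bits are exact. For a bit $\chi$ and $U=2^{K'+1}$, we use
$$\chi x=\sigma_R(x-U(1-\chi))-\sigma_R(-x-U(1-\chi)).$$

Mean is a head with zero scores. Max uses score $\theta x_u$ and value $x_u$. A value lying $\Delta$ below the maximum has weight at most $3e^{-\theta\Delta}$, even after perturbation, so the error is at most $3n/\theta$.

Select uses the score $\theta\big(2(\alpha_k+\frac14)\kappa_u-\kappa_u^2\big)$, whose ingredients are exact. The best key wins by at least $\theta/2$. The others have total weight at most $3ne^{-\theta/2}$, again even after perturbation.

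For Quotient by a bit $\chi$, use score $\chi_u(\Gamma-\gamma x_k)$ and value $1-\chi_u$. Here $\gamma$ is a small power of two and $\Gamma=\lceil2\ln(1/\gamma)\rceil$. If $f_k>0$, then $f_k\ge1/n$ and the head returns

$$h(x_k)=\frac{ae^{\gamma x_k}}{1+ae^{\gamma x_k}},\qquad a=e^{-\Gamma}\,\frac{1-f_k}{f_k}.$$

A second head returns $h(0)$. For $\gamma|x_k|\le1$, expansion gives

$$x_k+\frac{\lceil e^\Gamma\rceil}{\gamma}\big(h(x_k)-h(0)\big)=\frac{x_k}{f_k}+O\big(\gamma n^2(1+x_k^2)\big).$$

If $f_k=0$, both heads return $1$, and the same expression equals $x_k$.

With bits and keys fixed, each ideal instruction is $2^{K+1}n$-Lipschitz in the maximum norm. It therefore suffices to approximate each instruction within $2^{-K'-2}/(W(2^{K+1}n)^W)$. This needs $\theta$ and $1/\gamma$ of polynomial bit length. $\square$

**Lemma D.2.** *Let $\mathcal V$ be the vocabulary. With $d+\tilde O(1)$ parameters and no attention, a network computes distinct $\tilde O(1)$-bit integer ids for its tokens. A positional encoding can in addition supply each position $k$ with any prescribed nonnegative integer $e_k$ of $O(\log n)$ bits.*

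*Proof.* By Lemma 13 of Park et al. (2021), some unit vector $\tilde{\boldsymbol u}$ satisfies $|\tilde{\boldsymbol u}^T(\boldsymbol v-\boldsymbol v')|\ge\|\boldsymbol v-\boldsymbol v'\|/(|\mathcal V|^2\sqrt d)$ for all $\boldsymbol v,\boldsymbol v'\in\mathcal V$. Round $2|\mathcal V|^2d\,\tilde{\boldsymbol u}/\delta$ to an integer vector $\boldsymbol u$. The numbers $\boldsymbol u^T\boldsymbol v$ then differ pairwise by more than one.

Let $Q$ be the least power of two above $|\mathcal V|$. Among the shifts $0,1/Q,\dots,(Q-1)/Q$, at most one brings a given number closer than $1/(2Q)$ to an integer. Some shift thus avoids this for all tokens. Add an integer as well, so that all values lie in $(0,2^\mu)$ with $\mu=\tilde O(1)$.

Ramps of slope $2Q$ now extract the binary digits of the integer part exactly, and this integer is the id. Taking $\boldsymbol E[:,k]=2^\mu e_k\boldsymbol u/\|\boldsymbol u\|^2$ places $e_k$ in the higher digits. $\square$

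**Lemma D.3** (after Vardi et al., 2022, and Kajitsuka & Sato, 2025). *A table with $M$ distinct $\mu$-bit keys, $\mu$-bit values, and a default value for all other integers is computed by $O(\mu\sqrt M)$ local instructions with $O(\mu\sqrt M)$-bit constants.*

*Proof.* Sort the keys into groups of at most $\lceil\sqrt M\rceil$, and concatenate the keys and values of each group into one integer. A telescoping sum of tests against the group boundaries selects the relevant integer. Extract its digits, compare each key with the input, and return the matching value or the default. $\square$

**Lemma D.4** (Cohen et al., 2015, coherence-reducing reweighting). *For any finitely many vectors in $\mathbb R^D$ and any $\eta>0$, one can multiply at most $D/\eta$ of them by factors in $[0,1]$ so that the resulting vectors satisfy $\boldsymbol\phi_i^T\big(\sum_j\boldsymbol\phi_j\boldsymbol\phi_j^T\big)^+\boldsymbol\phi_i\le\eta$ for all $i$.*

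**Lemma D.5** (Tropp, 2012, matrix Chernoff bound). *Let $\boldsymbol S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$. If $\mathbb E\boldsymbol S\succeq\mu\boldsymbol I$, then $\Pr[\lambda_{\min}(\boldsymbol S)\le\mu/2]\le De^{-\mu/(8R)}$.*
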